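# Resilient Active Information Gathering over Long Horizons: An Optimal 1−1/e Guarantee for Teams with Few Robot Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient active information gathering, $n$ robots commit to their motions, and an attacker then removes $\alpha$ of them and jams the rest. Known guarantees for this problem vanish as the numbers of attacked and surviving robots grow, unless the objective has low curvature. We show that mobility removes this loss in long missions. We consider mutual information in time-invariant linear-Gaussian models whose prior covariance obeys a regularity condition, which holds for static, stable and double-integrator targets. The team has a bounded number of robot types, and each robot can travel between any two of its finitely many states in $D$ steps. For horizons $T\ge CD\log n$, with $C$ a large constant, we compute an open-loop plan that keeps a $1-1/e-\varepsilon$ fraction of the optimum under the worst attack, for any $\alpha<n$. The running time is polynomial for fixed $D$ and $\varepsilon$. For identical robots the guarantee holds even against a team that learns the attack and re-plans. Both the ratio and the order $D\log n$ are optimal. For identical robots and $T\ge4D$, we also show that the worst-case price of committing to a plan is $n^{\Theta(D/T)}$, up to constant factors. In short missions, feedback can beat every open-loop plan by such a factor, so the separation principle fails under attack.

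## I. Introduction

Many sensing missions last much longer than a robot needs to cross the workspace. Examples are:

- *Persistent tracking*, where aerial robots follow ground vehicles for hours;
- *Field monitoring*, where a fleet samples a changing plume throughout a day;
- *Repeated inspection*, where robots refine the map of a static structure.

Schlotfeldt, Tzoumas, Thakur and Pappas [1] asked how to plan when an attacker can remove $\alpha$ robots and prevent the others from re-planning. In their hardware experiment, the resilient robots alternate between targets, while the non-resilient robots stay with one target each. Their analysis does not use this effect. It treats a trajectory as a single element of a set, and its bound has no term that improves with the horizon.

This paper asks how far motion can replace the lost communication. Under the assumptions stated below, about $\log n$ changes of task per robot are necessary and sufficient for a constant guarantee. With that many, the team attains the best ratio that a polynomial-time planner can guarantee even without attacks.

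**Related work.** With coordinate descent as a subroutine, the algorithm of [1] has ratio $\frac12\max\{1-\kappa,\,1/(1+\alpha)\}$ for submodular objectives of curvature $\kappa$. Later bounds for matroids and robot teams are of the same kind, sometimes with an additional term $1/(n-\alpha)$ [2]–[5]. Unlike ours, they apply to arbitrary teams and horizons. Curvature-free constants are known under a cardinality constraint when the removals are a vanishing fraction of the selection [6], [7]. Without attacks, open-loop plans are optimal in linear-Gaussian models (the separation principle [8]), and coordinate descent attains $1/2$ [9].

Randomized strategies for adversarial sensing are studied in [10], [11]. Those algorithms enumerate the attacks or call an oracle for the attacker. Turning a randomized strategy into a rotation of plans by the sampling bounds in [11], [12] takes about $\log\binom n\alpha$ plans, which can be linear in $n$. Our logarithmic bound is closer to the probabilistic construction of dispersers [13]. Schedules for disconnected processors [14] have a similar motivation.

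We use continuous greedy [15] in its multi-objective form [16], the convolution of a submodular and a modular function [17], and a Poisson version of the potential for the Shapley value [18]. The main new step is Lemma 5. It shows that a long mission can be arranged so that no short piece of a trajectory is indispensable.

**Contributions.** All results concern the model of Section II, with travel time $D$, drift $\gamma$ and $r$ robot types.

- (*Long missions*) We obtain the ratio $1-1/e-\varepsilon$, for any number of attacks, once $T\ge(r\gamma/\varepsilon)^{O(1)}D\log(2n)$ (Theorem 1). For identical robots this extends to attacks that change slowly over time (Proposition 1).
- (*Shorter missions*) For identical robots and $T\ge4D$, a simple rule makes any attack-free plan for $n-\alpha$ robots resilient. It loses a factor $O(\gamma)\,(en/(n-\alpha))^{O(D/T)}$ (Theorem 2).
- (*Limits*) The ratio $1-1/e$, the order $D\log n$ of the horizon, and the order $D/T$ of the exponent cannot be improved (Theorem 3).

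**Notation.** For multisets, $X+Y$ is the union with multiplicities, and $F(X|Y)\triangleq F(X+Y)-F(Y)$. The symbol $\preceq$ is the positive semidefinite order. Logarithms are natural.

## II. Problem Statement

### A. Basic definitions

*a) Robots.* The set $\mathcal V$ contains $n$ robots of $r$ types. A robot $i$ of type $s$ has a finite state set $\mathcal X_s$, a finite control set $\mathcal U_s$, any given initial state, and dynamics
$$x_{i,t}=f_s(x_{i,t-1},u_{i,t-1}).$$
We call the robots *identical* if $r=1$. Their initial states may still differ.

*b) Target.* The target obeys $y_t=Ay_{t-1}+w_{t-1}$, where $y_0$ is Gaussian and $w_t\sim\mathsf N(0,W)$. We write $P_t$ for the covariance of $y_t$ when no measurements are taken.

*c) Sensor measurements.* A robot $i$ of type $s$ measures
$$z_{i,t}=H_s(x_{i,t})y_t+v_{i,t},\qquad v_{i,t}\sim\mathsf N(0,V_s(x_{i,t})),\quad V_s\succ0.$$
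The noises and $y_0$ are mutually independent.

*d) Information objective function.* For an open-loop plan $u$ and $\mathcal B\subseteq\mathcal V$, let $J(u,\mathcal B)$ be the mutual information between $y_{1:T}$ and the measurements of the robots in $\mathcal B$. As in [1], this depends only on the Kalman error covariances $\Sigma_t$. When these are invertible,
$$J=\tfrac12\sum_{t=1}^T\big[\log\det(A\Sigma_{t-1}A^\top+W)-\log\det\Sigma_t\big].$$

We assume that the following two parameters are finite and known.

**Definition 1 (Travel time).** The team has *travel time* $D\ge1$ if every robot can be steered from any of its states to any of its states in exactly $D$ steps.

**Definition 2 (Drift).** The target has *drift* $\gamma\ge1$ if $P_t\preceq\gamma P_{t'}$ whenever $1\le t\le T$ and $T/2<t'\le T$.

Static and stationary targets have $\gamma=1$, and Section V gives more examples. We make no assumption on curvature, signal-to-noise ratio or mixing of the target.

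We take $T=ND$ for an integer $N$. Otherwise, round $T$ up, also in Definition 2. This only increases the benchmarks below, and neither algorithm relies on the last $D$ steps.

### B. Resilient active information gathering

Fix $0\le\alpha<n$, and let $k\triangleq n-\alpha$. Since $J$ is monotone in $\mathcal B$, only survivor sets of size $k$ matter.

**Problem 1** ([1]). Choose for each robot a policy that maps its own past measurements to controls, so as to attain
$$J^\star\triangleq\max_{\text{policies}}\ \min_{|\mathcal B|=k}\ \mathbb E\,J(u,\mathcal B).$$

We also let the policies share a random variable hidden from the attacker, which can only increase $J^\star$. The *open-loop* and *re-planning* values are
$$J^{\rm ol}\triangleq\max_u\min_{|\mathcal B|=k}J(u,\mathcal B),\qquad J^{\rm re}\triangleq\min_{|\mathcal B|=k}\max_uJ(u,\mathcal B).$$
Thus $J^{\rm ol}\le J^\star\le J^{\rm re}$. The last value is what the survivors could guarantee if they learned the attack at once and were not jammed.

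## III. Algorithms for Resilient Active Information Gathering

Divide the horizon into $N$ *slots* of $D$ steps, and let $\mathcal R$ be the last $\rho\triangleq\lfloor N/2\rfloor$ slots. A *shape* of type $s$ is a sequence of $D$ states allowed by $f_s$. A *leg* $\ell=(j,a)$ is a shape $a$ placed in slot $j$. A trajectory is identified with its $N$ legs.

For a multiset $Y$ of legs, $F(Y)$ is the mutual information between $y_{1:T}$ and the measurements taken along those legs, each copy having its own noise. By Definition 1, one free slot suffices to bring a robot into position for any leg in the next slot.

### A. Algorithm for long missions

Given $\varepsilon$, set
$$m=\lceil11/\varepsilon\rceil,\quad\eta=1/m,\quad M=\lceil8r\gamma m\rceil,\quad\Lambda=(6mM)^8,\quad L=rm\Lambda k^2N^2.$$
The *profile* $\pi=(k_1,\dots,k_r)$ of a survivor set lists its number of robots of each type. For a profile and a guess $\tau>0$ of the optimum, give every leg of type $s$ the *cap* $\lambda_s=\Lambda\tau/(k_sN)$. Types with $k_s=0$ are ignored. Define
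$$G_\pi(Y)\triangleq\min_{Z\subseteq Y}\big[F(Y-Z)+\lambda(Z)\big],\tag{1}$$
where $\lambda(Z)$ is the sum of the caps in $Z$. Finally, let $Q$ be the minimum, over profiles, of the largest value $F(\ell)$ of a leg of a surviving type. If $Q=0$, then $J^{\rm re}=0$ and every plan is optimal.

**Algorithm 1.**

1. *Choose travel slots.* Reserve slots $1$ and $N$. From each of the first $\lfloor N/m\rfloor$ consecutive groups of $m$ slots, reserve one slot uniformly and independently. The maximal runs of unreserved slots are the *epochs*. Each has fewer than $2m$ slots. A *segment* for type $s$ and epoch $E$ is a state sequence over $E$ allowed by $f_s$.

2. *Optimize segment distributions.* Let $p=(p_{s,E})$ be sub-probability vectors on segments. Let $S_\pi(p)$ consist of $k_s$ independent draws from each $p_{s,E}$, where the missing mass gives an empty draw. Put
$$\Gamma_\pi(p)=\mathbb E\,G_\pi(S_\pi(p)),\qquad\Delta_\pi(p,q)=\Gamma_\pi(p)+\sum_{s,E,\xi}k_s\,q_{s,E}(\xi)\,\mathbb E\,G_\pi(\xi|S_\pi(p)).$$
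For each guess $\tau=(1+\eta)^iQ/\gamma\le kNQ$, $i=0,1,\dots$, start at $p=0$ and repeat $L$ times:
   - estimate the expectations by sampling, so that every $\Delta_\pi(p,\cdot)$ is known within $\eta\tau$;
   - by linear programming, find probability vectors $q=(q_{s,E})$ that maximize the estimate of $\min_\pi\Delta_\pi(p,q)$;
   - replace $p$ by $p+q/L$.

   Then estimate each $\Gamma_\pi(p)$ within $\eta\tau$. Accept $\tau$ if all estimates are at least $(1-1/e-7\eta)\tau$.

3. *Draw the plan.* Take the largest accepted $\tau$ and its $p$; if there is none, return any plan. For each epoch $E$, each robot of type $s$ independently draws a segment from $p_{s,E}$. It uses the reserved slots to join its segments.

### B. Algorithm for shorter missions with identical robots

**Algorithm 2.** The input is any attack-free plan for $k$ robots, with value $J_0>0$.

1. List the plan's $kN$ legs in any order. Let $\phi_\ell$ be the marginal value of leg $\ell$ given the preceding legs. Discard the legs with $\phi_\ell<J_0/(2kN)$.
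2. Call the slots $N-1,N-3,\dots$ that lie in $\mathcal R$ *active*. For each active slot, each of the $n$ robots independently draws a remaining leg with probability proportional to $\phi_\ell$, and follows its shape in that slot. The other slots are used for travel.

### C. Intuition behind the algorithms

An attacker profits by leaving robots that duplicate each other's work. If the robots choose afresh in every epoch, a set that is redundant in one epoch is unlikely to stay redundant. There are at most $n^k$ survivor sets, and each makes on the order of $kN$ independent choices. Hence $N$ of order $\log n$ should suffice.

This argument needs every choice to have a small effect. That can fail for $F$, because a single measurement may carry most of the information. The caps in (1) enforce it for $G_\pi$. The difficulty is to show that capping costs almost nothing, for all profiles at once.

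## IV. Performance Guarantees

### A. Performance analysis for Algorithms 1 and 2

Probabilities below refer to the random choices of the algorithm. The attacker sees the resulting plan before choosing whom to remove.

**Theorem 1 (Performance of Algorithm 1).** Consider an instance with $r$ types, travel time $D$ and drift $\gamma$. Let $\varepsilon,\delta\in(0,1/2)$, and suppose
$$T\ge CD\log(2n/\delta),\qquad C\triangleq4r^3m^3\Lambda^2=(r\gamma/\varepsilon)^{O(1)}.\tag{2}$$

1. (*Approximation performance*) With probability at least $1-\delta$, Algorithm 1 returns an open-loop plan $u$ with
$$\min_{|\mathcal B|=k}J(u,\mathcal B)\ge(1-1/e-\varepsilon)\,J^\star.\tag{3}$$
If every type has at least $k$ robots, and in particular if the robots are identical, then (3) holds with $J^{\rm re}$ in place of $J^\star$.

2. (*Running time*) The number of arithmetic operations and evaluations of $F$ is polynomial in $T$, $(n+1)^r$ and $\max_s|\mathcal X_s||\mathcal U_s|^{2mD}$.

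We make three comments.

*a) Number of attacks.* Neither (2) nor (3) depends on $\alpha$ or on curvature.

*b) Communication.* Steps 1 and 2 do not use the initial states. Robots that know the models, the team's composition and a public random seed can therefore plan without exchanging messages.

*c) Constants.* Our value $C=O(r^{19}\gamma^{16}\varepsilon^{-35})$ is far too large for numerical use. Theorem 1 is an asymptotic statement.

The follow-up paper [2] lets the attack change over time. Attacked robots keep moving but take no measurements, and the guarantees in [2] cover only a planning window with a fixed attack. For attacks that change slowly, we obtain a guarantee over the whole mission.

**Proposition 1 (Changing attacks).** In the setting of Theorem 1, let the robots be identical, and let $T\ge R\,CD\log(2nT/\delta)$ for an integer $R\ge1$. With probability at least $1-\delta$, the plan of Algorithm 1 collects information at least $(1-1/e-\varepsilon)J^{\rm re}$ under every attack that disables $\alpha$ robots at each time and changes the disabled set fewer than $R$ times.

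No strategy guarantees more than $J^{\rm re}$ here, even with full communication, because the attacker may keep its set fixed.

**Theorem 2 (Performance of Algorithm 2).** Consider identical robots with travel time $D$, a target with drift $\gamma$, and $T\ge4D$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\min_{|\mathcal B|=k}J(u,\mathcal B)\ge\frac{J_0}{448\,\gamma}\Big(\frac{\delta k}{en}\Big)^{28D/T}.$$
Consequently, $J^{\rm re}\le448\,\gamma\,(en/k)^{28D/T}J^{\rm ol}$.

Coordinate descent [9] supplies an input plan with $J_0\ge J^{\rm re}/2$.

### B. Limits

**Theorem 3 (Optimality).** The following hold already for identical robots and $\gamma=1$.

1. (*Horizon*) For all integers $D\ge2$, $N\ge1$, $k\ge2$ and $n\ge k^{2N+1}$, some instance with travel time $D$, horizon $ND$ and $k$ survivors has $J^\star\ge(k/7)J^{\rm ol}>0$. The feedback policies that achieve this use no shared randomness.
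2. (*Price of jamming*) For every $\varepsilon>0$, some instance with $D=1$ has $J^\star\le(1-1/e+\varepsilon)J^{\rm re}$ for every horizon.
3. (*Computation*) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains $(1-1/e+\varepsilon)J^\star$ for a fixed $\varepsilon>0$, even when $D=1$, $\alpha=0$ and (2) holds.

Take $k=\lfloor n^{1/(2N+1)}\rfloor$ in part 1. Then open-loop plans can guarantee a constant fraction of $J^\star$ only if $T=\Omega(D\log n)$. Thus the separation principle fails for Problem 1, and Theorem 1 restores it, up to the factor $1-1/e-\varepsilon$, at a horizon of the least possible order.

Together with Theorem 2, part 1 also determines the worst case of $J^{\rm re}/J^{\rm ol}$ over instances and $\alpha$. For identical robots, bounded drift, $D\ge2$ and $T\ge4D$, it is $n^{\Theta(D/T)}$ up to constant factors.

## V. Application: Multi-target Tracking with Mobile Robots

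*a) Target models.* The hardware experiment in [1] uses static targets, so $\gamma=1$. If $A$ is stable and $W\succ0$, then $W\preceq P_t\preceq cI$ for a constant $c$, so $\gamma$ is bounded independently of $T$.

The simulations in [1] use double integrators. With unit sampling period and noise intensity $q>0$,
$$P_t=A^tP_0(A^t)^\top+\Xi(t),\qquad\Xi(t)=q\begin{bmatrix}t^3/3&t^2/2\\t^2/2&t\end{bmatrix}\otimes I.$$
Let $S=\mathrm{diag}(T^{-3/2},T^{-1/2})\otimes I$. Then $S\,\Xi(t)S=\Xi(t/T)$, and $\|SA^t\|^2=O(1/T)$ for $t\le T$. The function $\Xi$ is bounded on $[0,1]$ and uniformly positive definite on $[1/2,1]$. Hence $\gamma$ is again bounded independently of $T$.

Our theorems apply to these targets when the robots move on a finite lattice and the sensors are linearized about a fixed target configuration.

*b) Comparison with the algorithm of [1].* Take $n=2\alpha$ and $\alpha$ sites, each reachable in one step. Each site carries an independent unit-variance white-noise target. The signal-to-noise ratio is $2\alpha$ at one site and $\alpha$ at the others.

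The algorithm of [1] lets $\alpha$ robots plan individually, so all of them stay at the best site. Removing the other robots leaves
$$\tfrac T2\log(1+2\alpha^2)\le(3/\alpha)J^{\rm re}$$
at every horizon. For long horizons, Algorithm 1 keeps $(1-1/e-\varepsilon)J^{\rm re}$.

## VI. Concluding Remarks & Future Work

For teams with few robot types and targets of bounded drift, a mission of $\Theta(\log n)$ travel times allows the optimal ratio $1-1/e-\varepsilon$ against any number of attacks. For identical robots, that ratio also covers the cost of being unable to re-plan.

Three questions remain. The first is the true dependence of $C$ on $\varepsilon$. The second is what can be done efficiently when the number of types grows with $n$. The third concerns objectives such as the mean square error and the average of $\log\det\Sigma_t$. These need not be submodular [21], and our theorems do not cover them.

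## References

[1] B. Schlotfeldt, V. Tzoumas, D. Thakur, G. J. Pappas, "Resilient active information gathering with mobile robots," arXiv:1803.09730, 2018.

[2] B. Schlotfeldt, V. Tzoumas, G. J. Pappas, "Resilient active information acquisition with teams of robots," arXiv:2103.02733, 2021.

[3] V. Tzoumas, A. Jadbabaie, G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013, 2018.

[4] L. Zhou, V. Tzoumas, G. J. Pappas, P. Tokekar, "Resilient active target tracking with multiple robots," arXiv:1809.04032, 2018.

[5] Y. Hwang, H. Kim, E. Novoseller, G. Shi, G. S. Sukhatme, "Failure-resilient multi-robot coordination with $k$-connectivity constrained submodular maximization," arXiv:2610.13049, 2026.

[6] J. B. Orlin, A. S. Schulz, R. Udwani, "Robust monotone submodular function maximization," IPCO, 2016.

[7] I. Bogunovic, S. Mitrović, J. Scarlett, V. Cevher, "Robust submodular maximization: A non-uniform partitioning approach," ICML, 2017.

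[8] N. Atanasov, J. Le Ny, K. Daniilidis, G. J. Pappas, "Information acquisition with sensing robots: Algorithms and error bounds," ICRA, 2014.

[9] N. Atanasov, J. Le Ny, K. Daniilidis, G. J. Pappas, "Decentralized active information acquisition: Theory and application to multi-robot SLAM," ICRA, 2015.

[10] A. Krause, A. Roper, D. Golovin, "Randomized sensing in adversarial environments," IJCAI, 2011.

[11] B. Wilder, "Equilibrium computation and robust optimization in zero sum games with submodular structure," arXiv:1710.00996, 2017.

[12] R. J. Lipton, N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," STOC, 1994.

[13] J. Radhakrishnan, A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, 2000.

[14] G. Malewicz, A. Russell, A. A. Shvartsman, "Distributed scheduling for disconnected cooperation," *Distributed Computing*, 2006.

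[15] G. Călinescu, C. Chekuri, M. Pál, J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[16] C. Chekuri, J. Vondrák, R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," FOCS, 2010.

[17] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[18] S. Hart, A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, 1989.

[19] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory B*, 2000.

[20] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, 1998.

[21] S. T. Jawaid, S. L. Smith, "Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems," *Automatica*, 2015.

[22] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

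[23] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

## Appendix A. Preliminary Lemmas and Definitions

**Notation.** $Y[I]$ is the part of $Y$ in the slot set $I$, and $Y^{(g)}$ is $Y$ shifted by $g$ slots. Copies of a leg count as distinct elements.

We use three standard facts.

- *Marginal vectors.* Let $\phi$ list the marginal values of the elements of $Y$, added in some order, for a monotone submodular function $F$ with $F(\emptyset)=0$. Then $\phi(Y)=F(Y)$, and $\phi(Z)\le F(Z)$ for all $Z\subseteq Y$.
- *Bounded differences* [22]. Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then it falls $x$ below its mean with probability at most $\exp(-2x^2/\sum c_i^2)$.
- *Mecke's formula* [23]. If $X$ has independent Poisson multiplicities with means $x_\ell$, then $\mathbb E\sum_{\ell\in X}h(\ell,X-\ell)=\sum_\ell x_\ell\,\mathbb E\,h(\ell,X)$ for $h\ge0$.

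### A. The objective and its capped version

**Lemma 1.** $F$ is monotone and submodular. If $Y^{(g)}$ and $S^{(g)}$ lie in $\mathcal R$, then $F(Y|S)\le\gamma F(Y^{(g)}|S^{(g)})$.

*Proof.* Let $K$ be the prior covariance of the target states, stacked over the time span of $Y+S$. Let $H_S,V_S$ be the stacked sensor matrices of $S$, and define $H_Y,V_Y$ likewise. The posterior covariance $K_S$ satisfies
$$c^\top K_Sc=\min_d\big[(c-H_S^\top d)^\top K(c-H_S^\top d)+d^\top V_Sd\big],$$
and
$$F(Y|S)=\tfrac12\log\det\big(I+V_Y^{-1/2}H_YK_SH_Y^\top V_Y^{-1/2}\big).$$
This is non-negative and decreases as $S$ grows, which proves the first claim.

If the span starts at time $t$, then $K=BP_tB^\top+K_0$, where $B$ and $K_0\succeq0$ depend only on the length of the span. So the covariance $K'$ of the shifted span satisfies $K\preceq\gamma K'$. Since $\gamma\ge1$, the first display gives $K_S\preceq\gamma K'_S$. Finally, $\log\det(I+\gamma X)\le\gamma\log\det(I+X)$ for $X\succeq0$. ∎

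**Lemma 2.** Let $G^\lambda$ be defined as in (1), with any positive caps $\lambda$.

(a) $G^\lambda$ is monotone and submodular, $G^\lambda\le F$, and $G^\lambda(\ell|Y)\le\lambda_\ell$.

(b) If $\phi\ge0$ and $\phi(Z)\le F(Z)$ for all $Z\subseteq Y$, then $G^\lambda(Y)\ge\sum_{\ell\in Y}[\phi_\ell-\phi_\ell^2/(4\lambda_\ell)]$.

(c) If $0<\beta\le1$ and $\lambda'\ge\beta\lambda/c$, then $G^{\lambda'}(Y_1+\dots+Y_c)\ge(\beta/c)\sum_iG^\lambda(Y_i)$.

*Proof.* (a) Write $G^\lambda(Y)=\lambda(Y)+\min_{Z\subseteq Y}[F(Z)-\lambda(Z)]$. If $Z,Z'$ are minimizers for $Y,Y'$, use $Z\cup Z'$ for $Y\cup Y'$ and $Z\cap Z'$ for $Y\cap Y'$. This gives submodularity. Deleting $\ell$ from a minimizer for $Y+\ell$ gives monotonicity. The other two claims are immediate.

(b) By (1), $G^\lambda(Y)\ge\sum_\ell\min(\phi_\ell,\lambda_\ell)$. Also, $\min(\phi,\lambda)\ge\phi-\phi^2/(4\lambda)$.

(c) For any $Z_i\subseteq Y_i$, monotonicity gives $F(\sum_i(Y_i-Z_i))\ge(\beta/c)\sum_iF(Y_i-Z_i)$. Add the cap terms. ∎

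### B. Balanced background measurements

Fix a type and a distribution $\sigma$ on its shapes. Let $(X_v)_{v\ge0}$ be the Poisson process in which each leg $(j,a)$, $1\le j\le N$, arrives at rate $\sigma(a)$. The parameter $v$ is an intensity and is unrelated to mission time.

Call $(\sigma,\mu)$ *$\omega$-balanced* if
$$\psi(a)\triangleq\sum_{j\in\mathcal R}\int_0^\mu\mathbb E\,F\big((j,a)\,\big|\,X_v[\mathcal R]\big)\,dv\le\omega\quad\text{for every shape }a.\tag{4}$$
This property is preserved when $\mu$ decreases or $\omega$ increases.

**Lemma 3.** For every $\mu>0$ there is a $\sigma$ such that $(\sigma,\mu)$ is $\omega$-balanced with $\omega=\mathbb E\,F(X_\mu[\mathcal R])$. Moreover, every $\omega$-balanced pair satisfies
$$\mathbb E\,F(X_\mu[\mathcal R])\le\omega,\qquad\sum_{j\in\mathcal R}\mathbb E\,F\big((j,a)\,\big|\,X_\mu[\mathcal R]\big)\le\omega/\mu\quad\text{for all }a.\tag{5}$$

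*Proof.* The derivative of a Poisson expectation $\mathbb E\,F(X)$ with respect to the mean multiplicity of $\ell$ is $\mathbb E\,F(\ell|X)$, which is bounded and continuous. Hence
$$\sum_a\sigma(a)\psi(a)=\int_0^\mu\frac d{dv}\mathbb E\,F(X_v[\mathcal R])\,dv=\mathbb E\,F(X_\mu[\mathcal R]).$$
Also, $\psi$ is the gradient of the potential
$$\Phi(\sigma)=\int_0^\mu\mathbb E\,F(X_v[\mathcal R])\,\frac{dv}v.$$
At a maximizer of $\Phi$ over the simplex, $\psi(a)\le\sum_b\sigma(b)\psi(b)$ for all $a$. This proves existence.

The first inequality in (5) follows by averaging (4) over $a\sim\sigma$. The second holds because the integrand in (4) is non-increasing. ∎

For a leg $\ell$ and an interval $I\subseteq\{1,\dots,N\}$ of $\rho$ slots containing its slot, define
$$\zeta(\ell,I)=\frac1\mu\int_0^\mu F(\ell|X_v[I])\,dv,\qquad\zeta(\ell)=\sum_I\zeta(\ell,I),$$
where the sum is over all such intervals.

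**Lemma 4.** If $(\sigma,\mu)$ is $\omega$-balanced, then every leg $\ell$ of the given type satisfies
$$\mathbb E\,\zeta(\ell)\le\gamma\omega/\mu,\qquad\mathbb E\,\zeta(\ell)^2\le2(\gamma\omega/\mu)^2.$$

*Proof.* Shift each $I$ onto $\mathcal R$. The shifted process has the law of $X_v[\mathcal R]$, and different intervals send $\ell$ to different slots. Lemma 1 and (4) give the first bound.

For the second, write $\mu\,\zeta(\ell,I)=\int_0^\infty\Theta_c\,dc$, where $\Theta_c$ is the length of the initial interval $\{v\le\mu:F(\ell|X_v[I])>c\}$.

Suppose $\Theta_c>v+v'$. By submodularity, the marginal value of $\ell$ exceeds $c$ given the arrivals in $[0,v]$ alone, and also given those in $(v,v+v']$ alone. These arrivals are independent, so
$$\mathbb P(\Theta_c>v+v')\le\mathbb P(\Theta_c>v)\,\mathbb P(\Theta_c>v').$$
Integrating over $v,v'\ge0$ gives $\mathbb E\,\Theta_c^2\le2(\mathbb E\,\Theta_c)^2$. Minkowski's inequality, over $c$ and $I$, now yields $(\mathbb E\,\zeta(\ell)^2)^{1/2}\le\sqrt2\,\mathbb E\,\zeta(\ell)$. ∎

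### C. A sparse background makes capping nearly free

Let $\theta\triangleq\eta^2/6$, so that $\Lambda/2=648M^8/\theta^4$.

**Lemma 5.** Suppose $N\ge72M^3/\theta$. Let $\omega>0$ and $k_1,\dots,k_r\ge0$. For each $s$ with $k_s>0$, let $(\sigma_s,\theta k_s)$ be $\omega$-balanced, and let $X^s$ be the corresponding Poisson multiset at intensity $\theta k_s$. Put $X=\sum_sX^s$.

Let $Y$ be a random multiset, independent of $X$, that has on average at most $k_s$ legs of type $s$ in each slot. If $\lambda_s\ge\Lambda\omega/(2k_sN)$ for these types, then
$$\mathbb E\,G^\lambda(Y+X)\ge\mathbb E\,F(Y)-\eta\omega.$$

*Proof.* Set $h=\lfloor\theta N/(36M^3)\rfloor$ and $d=\lfloor N/(8M)\rfloor$. Then
$$h\ge2,\qquad N/h\le72M^3/\theta,\qquad d\ge N/(16M)\ge2h,\qquad Md+h\le N/4.$$
Let $\mathcal C=\{h,\dots,N-h+1\}$ and $S=Y+X$.

*a) The slots outside $\mathcal C$ are negligible.* Fix a type $s$. Let $Y_0$ be the type-$s$ legs of $Y$ before slot $h$, so $\mathbb E|Y_0|\le k_sh$. Form the shifted copies $Y_i=Y_0^{(id)}$ for $1\le i\le M$, and put $U=Y_0+\dots+Y_M$.

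The multiset $U$ lies in the first $\lfloor N/4\rfloor$ slots. At least $N/4$ shifts $g$ move these slots into $\mathcal R$. For each such $g$ and each $0\le i\le M$, Lemma 1 gives
$$F(Y_0|Y_1+\dots+Y_M)\le F(Y_0|Y_1+\dots+Y_{M-i})\le\gamma F\big(Y_i^{(g)}\,\big|\,Y_{i+1}^{(g)}+\dots+Y_M^{(g)}\big).$$
Summing over $i$,
$$(M+1)\,F(Y_0|Y_1+\dots+Y_M)\le\gamma F(U^{(g)})\le\gamma F(X^s[\mathcal R])+\gamma\sum_{\ell\in U}F\big(\ell^{(g)}\,\big|\,X^s[\mathcal R]\big).$$
Average over $g$, take expectations and use (5):
$$\mathbb E\,F(Y_0|Y_1+\dots+Y_M)\le\gamma\omega\Big(\frac1M+\frac{4h}{\theta N}\Big).\tag{6}$$

Next, a leg $\ell$ of $Y_1+\dots+Y_M$ lies in a slot $j$ with $d<j\le N/4$. The intervals of $\rho$ slots that start at $h,\dots,j$ contain $j$ and lie in $\mathcal C$. There are at least $d/2$ of them, and each satisfies $F(\ell|X^s[\mathcal C])\le\zeta(\ell,I)$. By Lemma 4,
$$\mathbb E\,F(Y_1+\dots+Y_M|X^s[\mathcal C])\le Mk_sh\cdot\frac{2\gamma\omega}{d\,\theta k_s}\le\gamma\omega\,\frac{32M^2h}{\theta N}.\tag{7}$$
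Adding (6) and (7), submodularity gives
$$\mathbb E\,F(Y_0|X^s[\mathcal C])\le\gamma\omega\Big(\frac1M+\frac{36M^2h}{\theta N}\Big)\le\frac{2\gamma\omega}M.$$
The same argument, with copies shifted by $-id$, applies to the legs after slot $N-h+1$. Summing over both ends and all types,
$$\mathbb E\,F(S[\mathcal C])\ge\mathbb E\,F(Y)-4r\gamma\omega/M\ge\mathbb E\,F(Y)-\eta\omega/2.\tag{8}$$

*b) The remaining value can be shared evenly.* For $1\le b\le h$, let $\Omega_b=\{b,\dots,N-h+b\}$. Each $\Omega_b$ contains $\mathcal C$. Let $\phi^b$ be the Shapley vector of $F$ on $S[\Omega_b]$, that is, the average marginal vector over all orders. Extend it by zero, and put $\phi=\frac1h\sum_b\phi^b$. Then
$$\phi(Z)\le F(Z)\ \text{ for all }Z\subseteq S,\qquad\phi(S)\ge F(S[\mathcal C]).\tag{9}$$

Consider a leg $\ell\in S[\Omega_b]$ of type $s$. Since $\rho\le|\Omega_b|\le2\rho$, its slot lies among the first $\rho$ or the last $\rho$ slots of $\Omega_b$. Call that interval $I_b$. No interval occurs for more than two values of $b$.

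Generate the random order by independent uniform labels in $[0,\theta k_s]$. These labels turn $X^s$ into the process $(X_v)_{v\le\theta k_s}$. The marginal value of $\ell$ can only increase if we keep, among its predecessors, just those in $X^s[I_b]$. Therefore
$$\phi_\ell\le\frac2h\,\mathbb E_{\rm labels}\,\zeta(\ell),$$
where $\zeta(\ell)$ is computed from $X^s$ if $\ell\in Y$, and from $X^s-\ell$ if $\ell\in X^s$.

On average, $S$ has at most $2k_sN$ legs of type $s$. Apply Jensen's inequality and Lemma 4, using independence for the legs of $Y$ and Mecke's formula for those of $X^s$:
$$\mathbb E\sum_{\ell\text{ of type }s}\phi_\ell^2\le2k_sN\cdot\frac4{h^2}\cdot2\Big(\frac{\gamma\omega}{\theta k_s}\Big)^2.$$
Consequently,
$$\mathbb E\sum_{\ell\in S}\frac{\phi_\ell^2}{4\lambda_\ell}\le\frac{4r\gamma^2(N/h)^2\omega}{\theta^2(\Lambda/2)}\le\frac{32r\gamma^2\omega}{M^2}\le\frac{\eta\omega}2.$$
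Lemma 2(b), with (8) and (9), completes the proof. ∎

## Appendix B. Proof of Theorem 1

### A. Proof of part 1 (approximation performance)

Let $J^\circ=J^{\rm re}$ if every type has at least $k$ robots, and $J^\circ=J^\star$ otherwise.

Subadditivity gives $J^\circ\le kNQ$. If every robot follows the shape of its type's best leg in slot $N$, Lemma 1 gives $J^\circ\ge Q/\gamma$. So some guess $\tau$ satisfies $(1-\eta)J^\circ\le\tau\le J^\circ$. Steps a)–d) show that this guess is accepted with high probability.

Condition (2) implies $N\ge72M^3/\theta$, $N\ge4rm\Lambda$, and
$$N\ge r^2m^3\Lambda^2\log\big(3r(n+1)^{2r}/\delta\big).\tag{10}$$

*a) A reference for each profile.* We claim that there are distributions $\bar q_s$ on trajectories, not depending on $\pi$, and random sums of trajectories $Y_\pi$, with two properties:

- a trajectory $x$ of type $s$ occurs in $Y_\pi$ on average $k_s\bar q_s(x)$ times;
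- $\mathbb E\,F(Y_\pi)\ge J^\circ$.

For $J^\circ=J^\star$, note that a robot's measurements and controls do not depend on which other robots are removed. Optimal policies thus induce one distribution on open-loop plans. Draw a plan from it, and keep a uniformly random set of $k_s$ robots of each type $s$. Let $\bar q_s$ be the law of the trajectory of a uniformly random robot of type $s$.

For $J^\circ=J^{\rm re}$, take for each $s$ an optimal plan for some $k$ robots of type $s$. Its value is at least $J^{\rm re}$. Let $\bar q_s$ be uniform on its $k$ trajectories, and let $Y_\pi$ be this plan with probability $k_s/k$.

*b) One background serves all profiles.* For $1\le i\le n+1$, let $\sigma_{s,i}$ and $\omega_{s,i}$ be given by Lemma 3 for type $s$ and $\mu=\theta i$. Put $\omega_{s,0}=0$, with $\sigma_{s,0}$ arbitrary. Let $i_s$ be the largest $i\le n$ with $\omega_{s,i}\le\tau$, and define
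$$\sigma_s=\tfrac13\sigma_{s,i_s}+\tfrac23\sigma_{s,i_s+1}.$$
Let $X_\pi$ be Poisson, independent of $Y_\pi$, with mean multiplicity $3\theta k_s\sigma_s(a)$ for each leg $(j,a)$ of type $s$. We claim that
$$\mathbb E\,G_\pi(Y_\pi+X_\pi)\ge(1-\eta)\tau\quad\text{for every }\pi.\tag{11}$$

Suppose first that $k_s\le i_s$ for all $s$. Then $(\sigma_{s,i_s},\theta k_s)$ is $\tau$-balanced, and $X_\pi$ contains the corresponding Poisson multisets. Lemma 5 with $\omega=\tau$ gives (11).

Otherwise, $k_s\ge i\triangleq i_s+1$ for some $s$, and $\omega\triangleq\omega_{s,i}>\tau$. Apply Lemma 5 to type $s$ alone, with count $i$, taking for $Y$ an independent copy of $X_{\theta i}[\mathcal R]$. Here $\mathbb E\,F(Y)=\omega$. It follows that a Poisson multiset $X'$ with means $2\theta i\,\sigma_{s,i}$ satisfies
$$\mathbb E\,G^\lambda(X')\ge(1-\eta)\omega\quad\text{for }\lambda=\Lambda\omega/(2iN).$$
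The multiset $X_\pi$ contains $c=\lfloor k_s/i\rfloor$ copies of $X'$. Since $ci\ge k_s/2$, the cap in $G_\pi$ satisfies $\lambda_s\ge(\tau/\omega)\lambda/c$. Lemma 2(c) with $\beta=\tau/\omega$ gives (11).

*c) The travel slots cost little.* Add the legs of $Y_\pi+X_\pi$ slot by slot, and let $g_j$ be the expected increase of $G_\pi$ at slot $j$. Then $\sum_jg_j\ge(1-\eta)\tau$, and
$$0\le g_j\le\sum_s2k_s\lambda_s\le2r\Lambda\tau/N.$$
Slots $1$ and $N$ together have weight at most $\eta\tau$. The randomly reserved slots have expected weight at most $\eta\sum_jg_j$. By bounded differences, they exceed this by $\eta\tau$ with probability at most $\exp(-N/(2r^2m^2\Lambda^2))$.

Let $\mathcal E$ be the union of the epochs. There are at most $(n+1)^r$ profiles. So by (10), with probability at least $1-\delta/3$, all of them satisfy
$$\mathbb E\,G_\pi\big((Y_\pi+X_\pi)[\mathcal E]\big)\ge\sum_{j\in\mathcal E}g_j\ge(1-4\eta)\tau.\tag{12}$$
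Fix travel slots for which (12) holds.

*d) Continuous greedy.* Define $q^\circ_{s,E}$ as the following mixture.

- With probability $1-\eta$, restrict a trajectory drawn from $\bar q_s$ to $E$.
- With probability $\eta$, draw $j$ uniformly from $E$ and $a\sim\sigma_s$, and extend the leg $(j,a)$ to a segment. This is possible because every state has a predecessor and a successor.

Since $\eta/|E|\ge3\theta$, subadditivity and (12) give, for every fixed $S$,
$$\begin{aligned}\sum_{s,E,\xi}k_s\,q^\circ_{s,E}(\xi)\,G_\pi(\xi|S)&\ge(1-\eta)\,\mathbb E\,G_\pi(Y_\pi[\mathcal E]\,|\,S)+\mathbb E\,G_\pi(X_\pi[\mathcal E]\,|\,S)\\&\ge(1-5\eta)\tau-G_\pi(S).\end{aligned}$$
Thus $\Delta_\pi(p,q^\circ)\ge(1-5\eta)\tau$ for all $p$ and $\pi$.

With the sample sizes in part 2, all estimates are accurate with probability at least $1-\delta/3$. On that event, each chosen $q$ has $\Delta_\pi(p,q)\ge(1-7\eta)\tau$ for all $\pi$.

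Consider the polynomial $x\mapsto\Gamma_\pi(p+xq)$. Its derivative at $0$ is a sum over the draws. Each term is the expected marginal value of a segment from $q$, given all the other draws. By submodularity, the sum is at least $\Delta_\pi(p,q)-\Gamma_\pi(p)$. There are at most $kN$ draws, and $G_\pi\le r\Lambda\tau$ on any outcome. So the second derivative is at least $-k^2N^2r\Lambda\tau=-L\eta\tau$. Hence
$$\Gamma_\pi(p+q/L)\ge\Gamma_\pi(p)+\frac{(1-8\eta)\tau-\Gamma_\pi(p)}L.$$
After $L$ iterations,
$$\Gamma_\pi(p)\ge(1-1/e)(1-8\eta)\tau\ge(1-1/e-6\eta)\tau,$$
so $\tau$ is accepted.

From now on, $\tau$ and $p$ are those selected in step 3 of the algorithm. By the acceptance rule,
$$\tau\ge(1-\eta)J^\circ,\qquad\Gamma_\pi(p)\ge(1-1/e-8\eta)\tau\ \text{ for all }\pi.\tag{13}$$

*e) All survivor sets at once.* For $\mathcal B$ with profile $\pi$, let $S_{\mathcal B}$ be the sum of the segments drawn by its robots. Then $J(u,\mathcal B)\ge G_\pi(S_{\mathcal B})$, and $\mathbb E\,G_\pi(S_{\mathcal B})=\Gamma_\pi(p)$.

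Reveal the draws of $\mathcal B$ one type at a time, in non-decreasing order of $k_s$, with ties broken by index. Track the conditional expectation of $G_\pi(S_{\mathcal B})$.

By Lemma 2(a), changing one draw of type $s$ in epoch $E$ changes this expectation by at most $|E|\lambda_s$. The squares of these bounds sum to at most $2mNk_s\lambda_s^2$. So, given the earlier types, the expectation drops by more than $\eta\tau/r$ at type $s$ with probability at most
$$\exp\big(-k_sN/(r^2m^3\Lambda^2)\big).\tag{14}$$

This event is determined by $\pi$, by $s$, and by the set of robots revealed so far. Because of the chosen order, that set has at most $rk_s$ robots, so there are at most $n^{rk_s}$ choices for it. By (10), the probability that any such event occurs is at most
$$r(n+1)^r\max_{i\ge1}\Big[n^re^{-N/(r^2m^3\Lambda^2)}\Big]^i\le\delta/3.$$
Otherwise, by (13), every survivor set satisfies
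$$J(u,\mathcal B)\ge(1-1/e-9\eta)\tau\ge(1-1/e-10\eta)J^\circ.$$
The three failure probabilities sum to at most $\delta$. ∎

### B. Proof of part 2 (running time)

There are $O(m\log(\gamma kN))$ guesses, $L$ iterations per guess, and at most $(n+1)^r$ profiles. Each type and epoch has at most $|\mathcal X_s||\mathcal U_s|^{2mD}$ segments. By (2), the parameters $r$, $m$, $\gamma$, $\Lambda$ and $\log(1/\delta)$ are at most $T$.

Evaluating (1) is a submodular minimization on at most $2kN$ elements, which takes polynomial time [19]. Every sampled quantity lies in $[0,r\Lambda\tau]$, and accuracy $\eta\tau/(kN+1)$ suffices for each. By the bounded differences inequality, polynomially many samples make all estimates accurate with probability $1-\delta/3$. The linear programs have polynomial size. ∎

## Appendix C. Proof of Proposition 1

There is one profile, with capped function $G$ and cap $\lambda=\Lambda\tau/(kN)$. As before, (13) holds with probability at least $1-2\delta/3$.

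Given an attack, let $\mathcal B_E$ be the set of working robots at the start of epoch $E$. Let $S$ be the sum, over $E$, of the segments drawn for $E$ by the robots in $\mathcal B_E$. For a fixed sequence $(\mathcal B_E)$, the multiset $S$ has the law of $S_\pi(p)$, so (14) applies with $r=1$.

There are at most $(Nn^k)^R$ such sequences. Under the assumed horizon, a union bound shows that, with probability at least $1-\delta/3$, all of them satisfy $G(S)\ge(1-1/e-9\eta)\tau$.

The attack changes during fewer than $R$ epochs. Deleting those epochs from $S$ reduces $G$ by at most $2mRk\lambda\le\eta\tau$, and all remaining measurements are really taken. The information collected is therefore at least
$$(1-1/e-10\eta)\tau\ge(1-1/e-\varepsilon)J^{\rm re}.\qquad∎$$

## Appendix D. Proof of Theorem 2

There are $b=\lfloor N/4\rfloor\ge N/7$ active slots. The legs kept in step 1 have total weight at least $J_0/2$. Define
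$$\beta=\tfrac14\Big(\frac{\delta k}{en}\Big)^{28/N},\qquad\tau=\frac{\beta J_0}{112\gamma}.$$

*a) Most draws are useful until the value reaches $\tau$.* Fix a multiset $S$ with $F(S)<\tau$. Call a kept leg $\ell$ *poor* in an active slot if, when shifted to that slot, its marginal value given $S$ is less than $\phi_\ell/(2\gamma)$.

For a shift $g$, let $Z_g$ be the kept legs that $g$ moves to an active slot in which they are poor. By Lemma 1,
$$\phi(Z_g)\le F(Z_g)\le\gamma F(Z_g^{(g)})\le\gamma F(S)+\phi(Z_g)/2.$$
So $\phi(Z_g)<2\gamma\tau$. At most $3N/2$ shifts are relevant. Hence the probabilities of a poor draw, summed over the active slots, total at most
$$\frac{3N}2\cdot\frac{2\gamma\tau}{J_0/2}\le\frac{3\beta b}8.$$
In more than $b/2$ active slots, therefore, a draw is poor with probability at most $\beta$.

*b) A fixed survivor set.* Reveal the $kb$ draws of $\mathcal B$ one at a time, and let $S$ be the legs revealed so far. Stop if $F(S)\ge\tau$. Otherwise reveal a draw from a slot in which, given $S$, a poor draw has probability at most $\beta$.

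Such slots contain more than $kb/2$ draws. So, unless it stops, the process can continue for $c=\lceil kb/2\rceil$ steps. A draw that is not poor adds at least $J_0/(4\gamma kN)$. If at least $c/2$ draws are not poor, then
$$F(S)\ge\frac{bJ_0}{16\gamma N}\ge\tau.$$
Thus $J(u,\mathcal B)<\tau$ requires at least $c/2$ poor draws among $c$. This has probability at most
$$2^c\beta^{c/2}\le(4\beta)^{kN/28}=\big(\delta k/(en)\big)^k.$$

*c) Conclusion.* There are at most $(en/k)^k$ survivor sets, which proves the first claim. For the second, use an optimal input plan, so that $J_0\ge J^{\rm re}$, and let $\delta\to1$. ∎

## Appendix E. Proof of Theorem 3

In all three parts $A=0$ and $W=I$, so $\gamma=1$. Information adds over times and target coordinates. A coordinate observed by $i$ robots at one time, each with noise variance $1/\nu$, contributes $\frac12\log(1+i\nu)$.

### A. Proof of part 1 (horizon)

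The state space is a tree with a hub and $k$ arms, each of length $a=\lfloor D/2\rfloor$. In each step a robot stays in place or crosses an edge, so the travel time is $D$. All robots start at the hub. At the tip of arm $j$, a robot observes coordinate $j$ with $\nu=k$. Elsewhere it observes pure noise.

Take any open-loop plan. Since $2a\ge2D/3$, the horizon splits into at most $2N$ windows of at most $2a$ time steps. In each window a robot visits at most one tip. Label each robot by its sequence of tips, using an arbitrary tip for a window without a visit.

There are at most $k^{2N}$ labels, so some $k$ robots share a label. If these survive, at most one coordinate is observed at any time. Hence
$$J^{\rm ol}\le\tfrac T2\log(1+k^2)\le T\log(1+k).$$

Now let each robot stay at the hub at time $1$ and use that measurement, which is pure noise, to choose a uniformly random tip. It then goes to that tip and stays there for $T-a\ge T/2$ time steps. Any $k$ robots occupy at least $(1-1/e)k$ distinct tips on average. Therefore
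$$J^\star\ge\tfrac14(1-1/e)\,kT\log(1+k)\ge(k/7)J^{\rm ol}.\qquad∎$$

### B. Proof of part 2 (price of jamming)

There are $k$ sites, each reachable in one step, and site $j$ observes coordinate $j$. Sending the survivors to different sites gives $J^{\rm re}\ge\frac12Tk\log(1+\nu)$.

Fix a plan and a time, and let $p_j$ be the fraction of robots at site $j$. By concavity, $k$ robots sampled with replacement occupy on average
$$\sum_j\big[1-(1-p_j)^k\big]\le k\big[1-(1-1/k)^k\big]$$
sites. Sampling without replacement differs by at most $k^2/n$ in total variation. An occupied site contributes at most $\frac12\log(1+k\nu)$.

Average over the plans induced by any policies, and let the attacker choose $\mathcal B$ uniformly. This gives
$$\frac{J^\star}{J^{\rm re}}\le\Big[1-(1-1/k)^k+\frac{k^2}n\Big]\frac{\log(1+k\nu)}{\log(1+\nu)}.$$
Choose $k$ large, and then $n$ and $\nu$ large. None of these choices depends on $T$. ∎

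### C. Proof of part 3 (computation)

Feige [20] proved that it is NP-hard to approximate, within $1-1/e+\varepsilon'$ for any fixed $\varepsilon'>0$, the largest number of elements covered by $n$ sets from a given family.

Given such a family, with $n\ge2$, use $n$ robots and $\alpha=0$. There is one target coordinate per element and one robot state per set. Every state is reachable in one step, and it observes the coordinates in its set with $\nu=n^c$, for a constant integer $c$. Take the least horizon that satisfies (2).

A time step at which the robots' sets cover $x$ elements contributes between
$$\tfrac x2\log(1+\nu)\quad\text{and}\quad(1+1/c)\,\tfrac x2\log(1+\nu).$$
A plan of value at least $(1-1/e+\varepsilon)J^\star$ therefore has a time step whose sets cover at least a $(1-1/e+\varepsilon)/(1+1/c)$ fraction of the optimum. For large $c$, this exceeds $1-1/e+\varepsilon/2$. A randomized polynomial-time algorithm for finding such a plan would thus imply $\mathrm{NP}=\mathrm{RP}$. ∎
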